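# Sharp limits of threatening-rate fire allocation in a NCW-type model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the NCW-type Lanchester model of Nguyen, Vu, Ta, Bui and Hy, a Blue force fights a Red force that has several supply agents, and selects its targets by their "threatening rates". We determine how well any deterministic rule can do if it observes these rates but not the sizes of the agents. The rule may remember the whole battle, split its fire and interrupt its attacks. Loss is measured by the decrease in the squared number of Blue troops. Against at most $n$ agents, the best worst-case ratio to the fully informed optimum is an explicitly defined number $c_n$. It increases from $c_1=2/\sqrt3$ to the root $c_\infty\approx1.2194$ of $2^c(2c-2)^{2c-2}=c^{2c}$. A one-line modification of the largest-rate rule attains this bound, whereas the unmodified rule can lose a factor arbitrarily close to 2. If agents may also be connected in series, with no bound on their number, the best ratio is exactly 4. The largest-rate rule then cannot be improved, even by randomization.

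## 1. Introduction

Differential equations have been used to describe combat since Lanchester's work of 1916 [1]. In 1974, Taylor [2] treated the allocation of fire as an optimal control problem. Lin and MacKay [3] later solved it for one force facing many, where a fixed order of priority is optimal. In 2017, Kim, Moon and Shin [4] studied a model of Network Centric Warfare (NCW) in which the effectiveness of the Red force depends on a supply network that can itself be attacked.

Nguyen, Vu, Ta, Bui and Hy [5] extended this model to $n$ supply agents. They attached a threatening rate to each Red entity and proposed to eliminate, at every stage, the entity of largest rate. The approach was carried over to several supplied forces [6] and to a mixed model [7]. The arguments in these papers keep the allocation constant, so they concern a single stage. Over a whole battle the largest-rate rule need not be optimal, as the data of [5] already show (Experiment 1 below). Recently, Slavík and Švígler [8] studied allocation among several battlefields, with the opposing forces known in advance.

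Threatening rates are attractive because they need little intelligence. The rate of an entity is the reduction in incoming fire per unit of fire directed at it, so Blue can measure it from its own casualties. It does not reveal how long the entity will last. We ask how far the rule of [5] can be improved without this further knowledge.

We answer the question exactly for deterministic rules and every bound $n$ on the number of agents. Theorem 1 is the lower bound, and Theorem 2 gives a matching rule. The main difficulty is that Blue may weaken the Red force first, or probe agents out of order to learn about their sizes. The proof shows that neither helps in the worst case. Theorem 3 settles the same question for supply lines, including randomized rules.

Several ideas come from online algorithms and scheduling. Our rule is threat-based in the sense of El-Yaniv, Fiat, Karp and Turpin [9], and hiding the sizes of tasks is the device of non-clairvoyant scheduling [10]. The decision when to turn on the Red force resembles ski rental with a falling purchase price [11] or with several options [12]. Those results do not cover our problem, where rent and price fall together and Blue can divide its effort. The upper bound in Theorem 3 adapts the analysis of greedy min-sum cover [13, 14], and the weights in its lower bound follow the bad examples for greedy algorithms in [15]. The barrier at 4 in [13] is computational. Ours is unconditional and comes from missing information.

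Section 2 contains the model, the theorems and their proofs. Section 3 gives numerical illustrations.

## 2. Main Results

### 2.1 The Model

We use the following notation from [5].

- $B$, $R$ and $A^1,\dots,A^n$ are the numbers of troops of the Blue force, the Red force and the supply agents. Their initial values $B_0,R_0,A_0^i$ are positive.
- $r_R>0$ and $r_i>0$ are the attrition rates of $B$ to $R$ and to $A^i$.
- $f^i=\alpha_d^i+(\alpha_c^i-\alpha_d^i)A^i/A_0^i$, with $0\le\alpha_d^i<\alpha_c^i$, is the contribution of $A^i$.
- $(p_0,\dots,p_n)$ is the fire allocation. It is piecewise constant and non-negative, has sum 1, and puts no fire on eliminated entities.

With $F=\sum_i f^i$, the battle follows

$$
\frac{dB}{dt}=-FR,\qquad \frac{dR}{dt}=-p_0r_RB,\qquad \frac{dA^i}{dt}=-p_ir_iB. \tag{1}
$$

Blue wins if $R$ reaches zero while $B>0$. The current threatening rates of the Red force and the surviving agents are

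$$
b_0=r_RF,\qquad b_i=r_iR\,\frac{\partial F}{\partial A^i}. \tag{2}
$$

As in [5], let $X(t)=\int_0^tB$, which we call *effort*. In this variable the equations for $R$ and $A^i$ do not involve $B$, and $d(B^2)/dX=-2FR$. A *plan* is an allocation written as a function of $X$ and continued until $R=0$. Its *loss* is

$$W=2\int FR\,dX .$$

The plan wins exactly when $B_0^2>W$, and it then leaves $\sqrt{B_0^2-W}$ troops. Let $W^*$ be the infimum of the losses of all plans.

A *rule* chooses the allocation from the observations made so far. These consist of $r_R$, the $r_i$, and the histories of $B$, of $R$, of the set of surviving agents and of the rates (2). The numbers $A_0^i,\alpha_c^i,\alpha_d^i$ are not given. Thus a rule acts identically in two battles for as long as they produce the same observations. Rules are deterministic unless stated otherwise.

A rule *has ratio $c$* on a class of battles if it wins with loss at most $cW^*$ in every battle of the class with $B_0^2>cW^*$. Given $\sqrt c$ times the troops of a victorious, fully informed commander, such a rule keeps at least $\sqrt c$ times as many survivors. For large $B_0$, a ratio of losses is asymptotically a ratio of casualties.

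### 2.2 Losses under full information

Let $F_0$ be the initial value of $F$, and put

$$
z=\frac F{F_0},\quad y=\frac R{R_0},\quad w_i=\frac{\alpha_c^i-\alpha_d^i}{F_0},\quad x_i=w_i\Big(1-\frac{A^i}{A_0^i}\Big),\quad \sigma_i=\frac{2b_0(0)}{b_i(0)}.
$$

We call $w_i$ the *weight* and $\sigma_i$ the *price* of agent $i$. Prices are observed, but weights are not. We have $0\le x_i\le w_i$ and $z=1-\sum x_i$.

In Sections 2.2–2.4, $W$ is measured in units of $F_0R_0^2/r_R$, the loss of a direct attack on $R$. By (1), the accumulated loss satisfies

$$
dW=z\,d(-y^2)+zy\sum_i\sigma_i\,dx_i. \tag{3}
$$

Any positive prices and positive weights with $\sum w_i\le1$ are realized by

$$
R_0=r_R=r_i=1,\quad A_0^i=\frac{\sigma_iw_i}2,\quad \alpha_d^i=\frac{1-\sum_j w_j}{n},\quad \alpha_c^i=\alpha_d^i+w_i. \tag{4}
$$

Number the agents so that $\sigma_1\le\dots\le\sigma_n$. Define the *levels* $z_k=1-w_1-\dots-w_k$, and set $\sigma(u)=\sigma_k$ for $u\in(z_k,z_{k-1}]$. Let

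$$
I(u)=\int_u^1v\sigma(v)\,dv,\qquad J(u)=I(u)+u,\qquad L(u)=I(u)+\tfrac12\sigma(u)u^2. \tag{5}
$$

Here $J(u)$ is the loss if Blue attacks the agents in order until $z=u$ and then eliminates $R$. The number $L(u)$ is the loss it would incur if the current agent lasted until $z=0$.

On $(z_k,z_{k-1}]$, the function $J$ is concave and $L$ is a constant $L_k$. Writing $J_k=J(z_k)$ and $\theta_k=z_k/z_{k-1}$, we obtain from (5)

$$
J_0=1,\qquad J_k=z_k+(1-\theta_k^2)L_k+\theta_k^2(J_{k-1}-z_{k-1}). \tag{6}
$$

For an arbitrary plan, define the average price $\rho(u)$ paid at level $u$ by $\sum\sigma_i\,dx_i=-\rho(z)\,dz$. Let $y(u)$ be the value of $y$ when $z$ first equals $u$. This is a non-decreasing function of $u$.

**Lemma 1.** *(a) Consider an instant of a plan at which $z=\zeta$ and $x_i=\xi_i$. Let $s$ be the step function on $(\zeta,1]$ which, read downward from 1, takes the values $\sigma_1,\sigma_2,\dots$ on intervals of lengths $\xi_1,\xi_2,\dots$. Then $s\ge\sigma$, and*

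$$\int_\zeta^1g\rho\,du\ge\int_\zeta^1gs\,du$$

*for every bounded non-decreasing function $g$.*

*(b) $W^*=\min_{0\le k\le n}J_k$.*

*Proof.* (a) The inequality $s\ge\sigma$ follows from $\xi_i\le w_i$. At level $u$ we have $\int_u^1\rho=\sum\sigma_ix_i$, where $0\le x_i\le\xi_i$ and $\sum x_i=1-u$. The least value of such a sum is $\int_u^1s$. Hence $G(u)=\int_u^1(\rho-s)$ is non-negative, and it vanishes at $\zeta$ and at 1. Integration by parts gives $\int g(\rho-s)\,du=\int G\,dg\ge0$.

(b) Fix a plan. For $v\in(0,1)$, let $\zeta_v$ be the value of $z$ when $y^2$ first equals $v$. The set of $v$ with $\zeta_v<u$ has measure at most $y(u)^2\le y(u)$. By (3) and part (a),

$$
W\ge\int_0^1\Big(\zeta_v+\int_{\zeta_v}^1u\rho(u)\,du\Big)dv\ge\int_0^1J(\zeta_v)\,dv\ge\min_kJ_k.
$$

The last step uses the concavity of $J$ between consecutive levels. Conversely, each $J_k$ is the loss of a plan. ∎

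### 2.3 A lower bound for every rule

For $c\in(1,2)$ and a list $1=z_0>z_1>\dots>z_m\ge0$, define

$$
H_0=1,\qquad H_k=z_k+(1-\theta_k^2)\frac{H_{k-1}}c+\theta_k^2(H_{k-1}-z_{k-1}), \tag{7}
$$

where again $\theta_k=z_k/z_{k-1}$. This is (6) with $L_k=J_{k-1}/c$. Note that $H_k$ is increasing in $H_{k-1}$.

Let $C_n$ be the set of $c\in(1,2)$ for which some list with $m\le n$ gives $H_m\ge c$, and put

$$c_n=\sup C_n.$$

**Lemma 2.** *For each $c\in C_n$ there is a battle with $m\le n$ agents such that*

$$\sigma_1=2/c,\qquad J_m=c,\qquad z_m\ge2(c-1),$$

*and $J(u)\ge\max\{1,\,cL(u)\}$ for all $u\in(z_m,1]$.*

*Proof.* Take a shortest list with $H_m\ge c$. Choose real numbers $\sigma_1,\sigma_2,\dots$ successively so that formulas (5) give $L_k=J_{k-1}/c$. Then $\sigma_1=2/c$, and $J_k=H_k$ by (6).

Suppose that $\sigma_{k+1}\le\sigma_k$ for some $k<m$, and delete $z_k$ from the list. The same construction now uses the price $\sigma_k$ on all of $(z_{k+1},z_{k-1}]$. So the value of $H$ at level $z_{k+1}$ does not decrease, and by monotonicity neither do the later values. This contradicts minimality. The prices are therefore increasing and positive, and they define a battle through (4).

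Since $L_{k+1}-L_k=(\sigma_{k+1}-\sigma_k)z_k^2/2>0$, we have $1=J_0<\dots<J_{m-1}$. Minimality also gives $J_{m-1}<c\le J_m$. Replace $z_m$ by the largest $u\in[z_m,z_{m-1})$ with $J(u)=c$. The right derivative of $J$ there is non-positive, so $\sigma_mz_m\ge1$. As $L_m=J_{m-1}/c<1$, we get

$$c=L_m+z_m(1-\sigma_mz_m/2)\le1+z_m/2.$$

Finally, concavity gives $J(u)\ge J_{k-1}=cL_k$ on $(z_k,z_{k-1}]$, and $J_{k-1}\ge1$. ∎

**Lemma 3.** *We have $c_1=2/\sqrt3\in C_1$ and $1.18\in C_2$. The sequence $c_n$ is non-decreasing and converges to the unique root $c_\infty\approx1.2194$ in $(1,2)$ of*

$$2^c(2c-2)^{2c-2}=c^{2c}.$$

*Proof.* The maximum of $H_1=z_1+(1-z_1^2)/c$ is $1/c+c/4$. This is at least $c$ exactly when $c^2\le4/3$. For $c=1.18$, the list $1,\frac34,\frac12$ gives $H_2>1.19$. Monotonicity follows from $C_n\subseteq C_{n+1}$.

Put $a=2(1-1/c)\in(0,1)$. In the battle of Lemma 2, the inequality $J\ge cL$ reads

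$$
-I'(u)\le\frac2c-\frac{aI(u)}u,\qquad I(1)=0. \tag{8}
$$

Multiplying by $u^{-a}$ and integrating, we obtain

$$
J(u)\le h(u):=\frac{2u^a-cu}{2-c}.
$$

The function $h$ is largest at $u_c=(4(c-1)/c^2)^{c/(2-c)}\in(0,1)$, where it equals $u_c/a$. Consequently $h(u_c)-c$ has the sign of

$$\psi(c)=c\ln2+(2c-2)\ln(2c-2)-2c\ln c .$$

Now $\psi''=2/(c-1)-2/c>0$, $\psi(1+)=\ln2$, $\psi(3/2)<0$ and $\psi(2)=0$. So $\psi$ has one root $c_\infty$ in $(1,2)$, and it is positive before the root and negative after it. Since $c=J_m\le h(u_c)$ for $c\in C_n$, we conclude that $c_n\le c_\infty$.

Conversely, let $1<c<c_\infty$, and divide $[u_c,1]$ into $n$ steps of length $\eta$. With $I_k=H_k-z_k$, recursion (7) becomes

$$
I_k-I_{k-1}=\eta\Big(\frac2c-\frac{aI_{k-1}}{z_{k-1}}\Big)\Big(1-\frac{\eta}{2z_{k-1}}\Big).
$$

Up to a factor $1+O(\eta)$, this is Euler's scheme for the linear equation given by equality in (8). Its coefficients are smooth on $[u_c,1]$, so $H_n\to h(u_c)>c$. Thus $c\in C_n$ for large $n$. ∎

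**Theorem 1.** *No deterministic rule has ratio less than $c_n$ on the battles with at most $n$ supply agents.*

*Proof.* Fix a rule and $c\in C_n$. If $n\ge2$, Lemma 3 allows us to assume $c\ge1.18$, so that $c^2\le8(c-1)$. We show that the rule has no ratio below $c$.

Take the battle of Lemma 2, realized by (4), with any $B_0$ such that $B_0^2>2+\sigma_m$. By (3), every plan in a battle with these prices loses at most $1+\sigma_m/2$. Hence Blue wins all the battles below in finite time. Also $B_0^2>cW^*$ in each of them, because $W^*\le1$.

**Step 1: two inequalities.** We claim that, for $u\in(z_m,1]$,

$$
u\sigma(u)\le1+u/c. \tag{9}
$$

For $n=1$ this is clear from $\sigma=2/c$. For $n\ge2$, Lemma 2 gives $I(u)\ge1-u$ and

$$\tfrac c2\sigma(u)u^2\le u-(c-1)I(u)\le cu-(c-1).$$

Therefore $u\sigma(u)\le2-2(c-1)/(cu)$. This implies (9), because $u^2-cu+2(c-1)\ge0$ when $c^2\le8(c-1)$.

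For $n\ge2$ we also have $z_m\ge2(c-1)\ge c^2/4$. Hence $u^2-c^2u+c^2z_m\ge0$, that is,

$$
u^2/c\ge c(u-z_m). \tag{10}
$$

**Step 2: the loss up to a critical time.** Run the rule. Let $T$ be the first time at which either no agent survives, or

$$y\le\sigma_jz/2,\quad\text{where $j$ is the least index of a surviving agent.}$$

Such a time exists because $y$ eventually reaches zero. Let $\zeta$, $y_T$ and $\xi_i$ be the values of $z$, $y$ and $x_i$ at time $T$. Before $T$ we have $y>\sigma_1z/2$, so

$$y(u)\ge u/c\qquad(\zeta<u\le1). \tag{11}$$

Let $V=W(T)+\zeta y_T^2$, the total loss if Blue turns on $R$ at time $T$. Differentiating $W+zy^2$ and using (3), we get

$$
V=1+\int_\zeta^1\big(u\,y(u)\rho(u)-y(u)^2\big)\,du .
$$

By (9) and (11),

$$
(uy\sigma-y^2)-(u\sigma-1)=(1-y)(1+y-u\sigma)\ge0.
$$

Moreover $J(\zeta)=1+\int_\zeta^1(u\sigma-1)\,du$. We apply Lemma 1(a) with $g(u)=u\,y(u)$, and then use $s\ge\sigma$ and (11). This gives

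$$
V\ge J(\zeta)+\int_\zeta^1uy(\rho-\sigma)\,du\ge J(\zeta)+\int_\zeta^1\frac{u^2}c(s-\sigma)\,du .
$$

If $n=1$, then $s=\sigma$. Otherwise (10) applies, and $\zeta\ge z_m$. In both cases,

$$
V\ge J(\zeta)+cE,\qquad E:=\int_\zeta^1(u-\zeta)(s-\sigma)\,du\ge0. \tag{12}
$$

If no agent survives at time $T$, the rule loses $V\ge J_m=c$ while $W^*\le1$, and we are done. From now on, let $j$ be the least index surviving at time $T$. Then $z_m<\zeta\le z_{j-1}$.

**Step 3: a second battle with the same observations.** Keep the prices and $B_0$. For small $\varepsilon>0$, change the weights as follows.

- An agent eliminated by time $T$ keeps its weight.
- A surviving agent $i\ne j$ receives weight $\xi_i+\varepsilon$.
- Agent $j$ receives the weight that makes the total 1. This is $\xi_j+\zeta-O(\varepsilon)>\xi_j$.

Under (4) we have $dx_i/dt=2p_iB/\sigma_i$, $b_0=z$ and $b_i=2y/\sigma_i$. None of these formulas involves the weights, and the eliminations up to time $T$ are unchanged. The rule therefore acts identically in the two battles up to $T$.

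If $y_T>0$, the remainder of the second battle is again a battle of our model. Its unit of loss is $\zeta y_T^2$, and its prices are $\sigma_i\zeta/y_T\ge2$. Its function $J$ is thus at least $1-u^2+u\ge1$. By Lemma 1(b), Blue loses at least $\zeta y_T^2$ after time $T$. This bound is trivial if $y_T=0$. So the rule loses at least $V$ in the second battle.

**Step 4: the informed plan.** In the second battle, eliminate all agents in order. Then $z=0$, and eliminating $R$ costs nothing. Put $v=z_{j-1}$, and note that $s=\sigma$ on $(v,1]$.

In the limit $\varepsilon\to0$, the price function of the second battle arises from $s$ by inserting an interval of length $\zeta$ and price $\sigma_j$ just below $v$. The rest of $s$ moves down by $\zeta$. The loss of this plan therefore tends to

$$
\begin{aligned}
&I(v)+\sigma_j\int_{v-\zeta}^vu\,du+\int_\zeta^v(u-\zeta)s(u)\,du\\
&\qquad=I(\zeta)+\tfrac12\sigma_j\zeta^2+E-\zeta\int_\zeta^v(\sigma(u)-\sigma_j)\,du\\
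&\qquad\le L(\zeta)+E,
\end{aligned}
$$

since $\sigma\ge\sigma_j$ on $[\zeta,v]$. By Lemma 2 and (12), $c(L(\zeta)+E)\le V$. Hence $W^*\le V/c+o(1)$ in the second battle. The rule loses at least $V\ge1$ there, and $V$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ proves the theorem. ∎

One might prefer to compare the numbers of survivors directly. The same construction shows that no guarantee of that kind exists.

**Corollary.** *For every deterministic rule and every $\gamma>0$, there is a winnable battle with one supply agent in which the rule keeps less than $\gamma$ times the optimal number of survivors.*

*Proof.* Use $n=1$, $c=2/\sqrt3$ and $B_0^2=1+\eta<c$ with $\eta>0$. A direct attack wins the first battle. If the rule does not win it, the rule keeps no troops. If it does, then $T$ exists, and the agent survives at $T$ because the loss is less than $c$. In the second battle the rule then keeps at most $\sqrt\eta$ troops, since $V\ge1$. There $W^*\le\sigma_1/2=\sqrt3/2$, so the best plan keeps more than $1/3$. Let $\eta\to0$. ∎

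### 2.4 An optimal rule for the Blue force

We define a rule $P_c$. At the beginning of each stage, let $b$ be the largest rate of a surviving agent, and let $D=b_0R^2/r_R^2$. Thus $D$ is the decrease of $B^2$ that an immediate attack on $R$ would cause. If

$$
b\left(1-(c-1)\frac{B_0^2-B^2}{D}\right)>c\,b_0, \tag{13}
$$

Blue concentrates its fire on an agent of rate $b$ until that agent is eliminated. Otherwise, or if no agent is left, Blue eliminates $R$. The choice $c=1$ gives the rule of [5].

**Theorem 2.** *If $c_n\le c<2$, then $P_c$ has ratio $c$ on the battles with at most $n$ agents. Hence $c_n$ is the best ratio of a deterministic rule on these battles, and $c_\infty$ is the best ratio when the number of agents is unrestricted.*

*Proof.* After $k$ agents have been eliminated, we have $(B_0^2-B^2)/D=I(z_k)/z_k$ and $b_0/b=\sigma_{k+1}z_k/2$. So (13) is equivalent to $J_k>cL_{k+1}$. The rule thus follows a plan that does not depend on $B_0$. Suppose that this plan eliminates $m$ agents, so that its loss is $J_m$. By Lemma 1(b), it suffices to show that $J_m\le cJ_j$ for every $j\ne m$.

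*Case 1: $j>m$.* The stopping condition gives $J_m\le cL_{m+1}$. As the prices are non-decreasing,

$$
J_j\ge I(z_m)+\tfrac12\sigma_{m+1}(z_m^2-z_j^2)+z_j\ge\min\{J_m,L_{m+1}\}\ge J_m/c .
$$

The middle inequality follows from concavity in $z_j\in[0,z_m]$.

*Case 2: $j<m$.* Suppose that $J_m>cJ_j$. We also have $J_{k-1}>cL_k$ for $j<k\le m$. These finitely many inequalities remain true with some $c'\in(c,2)$ in place of $c$. Put

$$
z_k'=\frac{z_{j+k}}{z_j},\qquad J_k'=\frac{J_{j+k}-I(z_j)}{z_j},\qquad L_k'=\frac{L_{j+k}-I(z_j)}{z_j}.
$$

These numbers satisfy (6). Since $I(z_j)\ge0$ and $c'>1$, they also satisfy $J_{k-1}'\ge c'L_k'$ for $1\le k\le m-j$, and $J_{m-j}'\ge c'$.

Apply (7) to the list $(z_k')$ with parameter $c'$. Induction gives $H_k\ge J_k'$, so $H_{m-j}\ge c'$. Then $c'\in C_n$, which contradicts $c'>c_n$.

The last assertions follow from Theorem 1 and Lemma 3. ∎

### 2.5 The generalized model with supply lines

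So far the agents have worked in parallel. We now let supplies pass through several agents in succession. Partition the agents into *lines* $S_1,\dots,S_M$, known to Blue, and use

$$
F=\sum_{k=1}^M\ \prod_{i\in S_k}f^i
$$

in (1) and (2). The model of [5] is the case in which each line has one agent. We return to the unnormalized loss $W=2\int FR\,dX$.

**Theorem 3.** *Consider battles with any number of lines, of any lengths.*

*(a) The rule that eliminates an entity of largest threatening rate at each stage has ratio 4.*

*(b) For every $c<4$ and every rule, even a randomized one, there is a battle in which its expected loss exceeds $cW^*$. Here $B_0$ can be taken arbitrarily large.*

*Proof.* (a) We follow the method of [13, 14]. Let $e=(e_0,\dots,e_n)$ be the efforts spent on the entities, and write $Q(e)=FR$ and $Q_0=Q(0)$. Then $b_i=-\partial Q/\partial e_i$ is non-negative, independent of $e_i$, and non-increasing in the other coordinates. In particular, the chosen target has the largest rate $b_{\max}$ among the surviving entities throughout its stage.

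For two states $e,e'$ with coordinatewise maximum $e\vee e'$, these properties give

$$
Q(e)-Q(e')\le Q(e)-Q(e\vee e')\le b_{\max}(e)\sum_ie_i'. \tag{14}
$$

Let $\tau(q)$ be the effort at which $Q$ first equals $q$ under the rule, and let $\tilde\tau(q)$ be the same quantity for an arbitrary plan. The function $\tau$ is piecewise linear, with $-\tau'=1/b_{\max}$. Apply (14) to the state of the rule at $Q=q$ and the state of the plan at $Q=q/2$. This yields $-q\tau'(q)\le2\tilde\tau(q/2)$. Therefore

$$
\int_0^{Q_0}\tau\,dq=\int_0^{Q_0}-q\tau'(q)\,dq\le2\int_0^{Q_0}\tilde\tau(q/2)\,dq\le4\int_0^{Q_0}\tilde\tau\,dq .
$$

The two losses are $2\int\tau\,dq$ and $2\int\tilde\tau\,dq$, which proves (a).

(b) Fix $M$, a number $\delta\in(0,1)$ and an integer $N\ge2M/\delta^2$. Each line has $N$ agents. Take $R_0=1$, $r_R=\delta/(2M)$, $r_i=1$, and $\alpha_c^i=k^{-2/N}$ for $i\in S_k$. We use two kinds of agents:

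- a *small* agent has $A_0^i=\delta$ and $\alpha_d^i=(1-\delta)\alpha_c^i$;
- a *vital* agent has $A_0^i=1$ and $\alpha_d^i=0$.

For both kinds $f^i=\alpha_c^i(1-e_i)$, so they cannot be distinguished while $e_i<\delta$. Choose $B_0$ so large that every plan wins each of these finitely many battles.

First let all agents be small, and consider the battle up to effort $X_1=2M(1-\delta)$. During this period $R\ge1-\delta$ and $1-e_i\ge\exp(-e_i/(1-\delta))$. The loss up to $X_1$ is therefore at least

$$
2(1-\delta)^2\int_0^{2M}\phi(x)\,dx,\qquad \phi(x)=\min_{v_k\ge0,\ \sum v_k\le x}\ \sum_{k=1}^M\frac{\exp(-v_k)}{k^2}.
$$

For $1\le\ell\le M$, the inequality $\exp(u)\ge1+u$ gives

$$
\frac{\exp(-v_k)}{k^2}\ge
\begin{cases}
\ell^{-2}\big(1+2\ln(\ell/k)-v_k\big),&k\le\ell,\\
k^{-2}-\ell^{-2}v_k,&k>\ell.
\end{cases}
$$

Sum over $k$ and use $\ln(\ell^\ell/\ell!)\ge\ell-1-\ln\ell$. We obtain

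$$
\phi(2\ell)\ge\frac1\ell+\frac1{\ell+1}-\frac1{M+1}-\frac{2(1+\ln\ell)}{\ell^2}.
$$

Since $\phi$ is non-increasing,

$$\int_0^{2M}\phi\,dx\ge2\sum_{\ell=1}^M\phi(2\ell)\ge4\ln M-O(1).$$

Now make one uniformly random agent in each line vital. Fix the random choices of the rule. In the battle with only small agents, the rule eliminates at most $2M/\delta$ agents by effort $X_1$. With probability at least $1-2M/(\delta N)\ge1-\delta$, none of them has been made vital. In that event the two battles coincide up to effort $X_1$. By averaging, some fixed placement of the vital agents gives the rule an expected loss of at least

$$2(1-\delta)^3\big(4\ln M-O(1)\big).$$

An informed commander eliminates the vital agents of $S_1,S_2,\dots$ in this order, and then eliminates $R$ at no cost. Line $k$ contributes at most $k^{-2}$ to $FR$, and nothing after effort $k$. Hence

$$W^*\le2\sum_{k=1}^M\frac1k\le2(1+\ln M).$$

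Taking $M$ large and $\delta$ small proves (b). ∎

## 3. Numerical illustrations

### 3.1 Experiment 1: The largest rate is not always the best target

We take the data of Experiment 3 in [5], with the numbering used there. The initial numbers are $B_0=200$, $R_0=120$, $A_0^1=30$ and $A_0^2=20$. The rates are

$$(\alpha_d^1,\alpha_c^1)=(0.15,0.4),\quad(\alpha_d^2,\alpha_c^2)=(0.1,0.3),\quad(r_R,r_1,r_2)=(0.5,0.3,0.4).$$

The initial threatening rates are $(b_0,b_1,b_2)=(0.35,0.3,0.48)$. Formula (5) gives the following outcomes, in the original units.

| Strategy | Order of targets | Loss | Survivors |
|---|---|---|---|
| Largest rate | $A^2,A^1,R$ | 23400 | 128.8 |
| $P_{1.22}$ | $A^2,R$ | 21600 | 135.6 |
| Informed optimum | $R$ | 20160 | 140.9 |

### 3.2 Experiment 2: Two agents leave no safe decision

Take $c=1.18$ and the levels $1,\frac34,\frac12$. The equations $L_k=J_{k-1}/c$ give $\sigma_1\approx1.695$ and $\sigma_2\approx2.059$. The table lists three decisions, each with weights that are consistent with what Blue has seen when it decides. Losses are normalized and given in the limit $\varepsilon\to0$.

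| Agents eliminated before $R$ | Weights | Loss | Informed loss |
|---|---|---|---|
| none | $(1-\varepsilon,\varepsilon)$ | 1 | 0.847 |
| $A^1$ | $(\frac14,\frac34)$ | 1.121 | 0.950 |
| $A^1,A^2$ | $(\frac14,\frac14)$ | 1.192 | 1 |

Each decision loses a factor of at least 1.18. By Theorem 1, split fire and probing cannot lower this factor.

### 3.3 Experiment 3: Many agents

Let $0<\theta<1$, $z_k=\theta^k$ and $\sigma_k=2\theta/z_{k-1}$. At the beginning of every stage with a surviving agent, $b_0/b=\theta<1$. The largest-rate rule therefore eliminates all $n$ agents and loses

$$J_n=\theta(1+\theta)(1-\theta^n)+\theta^n .$$

This tends to 2 if first $n\to\infty$ and then $\theta\to1$, while $W^*\le1$. For $\theta\ge1/c_\infty$, the rule $P_{c_\infty}$ attacks $R$ at once and loses 1.

## 4. Conclusion

We have determined how far threatening rates can guide the Blue force when the sizes of the supply agents are unknown. In the model of [5], the best deterministic ratio against at most $n$ agents is $c_n$. For unrestricted $n$ it is $c_\infty\approx1.2194$, which corresponds to a troop factor $\sqrt{c_\infty}\approx1.104$, compared with at least $\sqrt2$ for the largest-rate rule. With unrestricted supply lines, the largest-rate rule is already the best possible, with ratio 4 and troop factor 2. We have not determined the best randomized ratio in the model of [5], or the best ratio for lines of bounded length.
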